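# DEEP EFFECTIVE FIELDS: FROM UNBROKEN SYMMETRY TO UNIVERSALITY ON GENERIC INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does the symmetry of a potential determine what its gradient layers can compute? We study networks that compose linear feature mixing with gradient steps of an arbitrary family of real-analytic potentials on $N\times C$ matrices, with $C\ge 8$ features. No symmetry is imposed. Let $H\subseteq O(N)$ be the group of token isometries that the potentials leave unbroken. Suppose that the potentials are not all quadratic and do not split over orthogonal token subspaces. We prove that, on an open set of inputs of full measure, networks of width $2C+1$ approximate untied linear attention. After at most one $H$-invariant quadratic potential is added, they approximate there exactly the continuous $H$-equivariant maps. The width is independent of $N$, of $H$, and of the interaction order. The proof shows that Hessian symmetry converts token directions that a network cannot reach into exact symmetries of its potentials. Examples show that the theorem fails without potential compatibility, without the quadratic correction, or on all inputs. The same argument answers a question of Mendes and Radeschi on generators of invariant rings, for ten or more copies of a representation.

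## 1 INTRODUCTION

Energy-based design builds a network from the gradient of a scalar function (Hoover et al., 2023). Anonymous (2026) asks how much of the resulting architecture follows from symmetry. That paper shows that an analytic potential with full token-isometry invariance generates linear feature mixing at second order and paired linear attention at fourth order. It leaves out higher orders, softmax, masks, and positional structure. It also identifies two restrictions on a single layer: its Jacobian is symmetric, and omitted interaction orders leave an error floor.

To pass from a layer to an architecture, one needs to know which restrictions survive composition. One always does: if every potential is invariant under a group $H$, then every network is $H$-equivariant. Symmetry would determine the architecture, in the sense of the maps it can approximate, if this were the only restriction.

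There are reasons to expect others. The group $H$ may be any compact group. Its invariant ring may need generators of high degree that bear no visible relation to the potentials. A network with $C$ features sees only $C$ vectors in an $N$-dimensional token space, and the subspace that it generates from them may have much smaller dimension than $N$. It may then confuse two inputs that no global symmetry relates.

We show that, for potential-generated layers, these restrictions can be listed completely on generic inputs once there are eight features.

**Contributions.** Throughout, the potentials are real analytic and $C\ge8$.

(i) We classify the maps approximated on generic inputs by every family of potentials (Theorem 4). Linear attention is among them exactly when the family is non-quadratic and does not decouple. In that case, after at most one invariant quadratic *mass term* is added,

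$$\{\text{limits of networks on generic inputs}\}=\{\text{continuous }H\text{-equivariant maps on generic inputs}\}$$

(Theorem 5).

(ii) We prove the rigidity theorem behind this equality (Theorem 3). A generic input generates the entire fixed space of its stabilizer. An isometry between two such spaces that preserves the potentials extends to a global symmetry exactly when it also preserves the mass term.

(iii) We deduce that generalized polarizations generate the invariants of $m\ge10$ copies of any compact orthogonal group that is maximal among groups with the same orbits (Corollary 6). Mendes & Radeschi (2020) asked this for all $m\ge2$. For general such groups, they proved it when $m$ is at least the dimension of the representation.

## 2 BACKGROUND

**Notation** The token space is $V=\mathbb R^N$. A state $X\in\mathbb R^{N\times C}$ is identified with its tuple of columns $(x_1,\dots,x_C)\in V^C$. Linear maps of $V$ act columnwise, and $*$ denotes the adjoint. We write $H_X$ for a stabilizer and $V^{H_X}$ for its fixed space.

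For $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, the group $U(n,\mathbb F)$ is $O(n),U(n),Sp(n)$, respectively, and $SU(n,\mathbb F)$ is $SO(n),SU(n),Sp(n)$. These groups act on the real Euclidean space $\mathbb F^{n\times p}$ by left multiplication.

For a potential $E:V^C\to\mathbb R$, let $\nabla_iE$ be its gradient in column $i$. Its *Hessian blocks* $J_{ij}(X)\in\operatorname{End}(V)$ are the derivatives of $\nabla_iE$ in column $j$. We suppress their dependence on $E$. Potential compatibility is the identity

$$J_{ij}(X)^*=J_{ji}(X).\tag{1}$$

### 2.1 Potential Networks

Fix a family $\mathcal E$ of smooth potentials on $V^C$, normalized by $E(0)=0$. Its *unbroken group* is

$$H=\{h\in O(V):E(hX)=E(X)\text{ for all }E\in\mathcal E,\ X\in V^C\}.$$

**Definition 1 (Potential Network).** Fix any step bound $\eta_0\in(0,1)$. A layer acts on $Z\in V^{2C+1}$ by

$$Z\mapsto Z-\eta\nabla U(Z),\qquad 0<\eta\le\eta_0.$$

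Here either $U(Z)=E(z_1,\dots,z_C)$ with $E\in\mathcal E$, or $U(Z)=\frac12\operatorname{Tr}(Z^*ZS)$ with $S$ symmetric and $\|S\|_2\le1$. A network pads its input with zero columns, applies finitely many layers, and returns the first $C$ columns. A continuous map is *attainable* on an open set if networks approximate it uniformly on every compact subset.

### 2.2 Terms and Closed Subspaces

The space of *terms* is the smallest linear space of maps $V^C\to V$ that contains the columns $x_i$ and is closed under

$$(t_1,\dots,t_C)\mapsto\nabla_iE(t_1,\dots,t_C),\qquad E\in\mathcal E.$$

Every term is $H$-equivariant.

**Lemma 1 (Depth Removes Tying).** *The output columns of a network are terms. Conversely, every $C$-tuple of terms is attainable on $V^C$.*

The proof is in Appendix A.

A subspace $W\subseteq V$ is *closed* if $\nabla_iE(W^C)\subseteq W$ for all $E$ and $i$. The smallest closed subspace containing the columns of $X$ is

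$$W(X)=\{t(X):t\text{ is a term}\}.$$

**Definition 2 (Partial Symmetry).** An *isomorphism* between closed subspaces is a linear bijection that commutes with every $\nabla_iE$. A *partial symmetry* is an isometric isomorphism. Equivalently, it is a surjective linear isometry that preserves every potential. The partial symmetries of $W$ onto itself form a compact group $\operatorname{Aut}(W)$.

Terms commute with isomorphisms, whether or not these extend to $V$.

## 3 ALL-ORDER EFFECTIVE FIELDS

### 3.1 Axioms and Regular States

**Axiom 1 (Analyticity).** Every $E\in\mathcal E$ is real analytic on $V^C$.

**Axiom 2 (Interaction).** Some $E\in\mathcal E$ is not a polynomial of degree at most two.

**Axiom 3 (Connectivity).** There is no orthogonal splitting $V=V'\oplus V''$ into nonzero subspaces such that $E(X'+X'')=E(X')+E(X'')$ for all $E\in\mathcal E$, $X'\in V'^C$, and $X''\in V''^C$.

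**Scope of the axioms.** A potential may ignore some columns, so an energy of one or two features is allowed. Real-valued energies of complex states are covered by taking $V=\mathbb R^{2N}$. Log-sum-exp energies satisfy Axiom 1, whereas ReLU energies do not.

Under Axiom 1, define the *regular set*

$$\Omega=\{X:\dim W(X)=w\},\qquad w=\max_Z\dim W(Z).$$

Its complement is the common zero set of the $w\times w$ Gram determinants of terms, which are analytic. Hence $\Omega$ is open, dense, and of full measure. It is invariant under $H$ and under column permutations. For $X\in\Omega$ and $W=W(X)$, the set $\Omega\cap W^C$ is likewise open and dense in $W^C$, and each of its points generates $W$.

### 3.2 Rigidity of Regular States

Fix $X\in\Omega$, and put $W=W(X)$ and $M=W^\perp$. For $a\in W^C$, the blocks $J_{ij}(a)$ preserve $W$. By (1), they also preserve $M$. Let $\mathcal D$ be the space of *derivations*, meaning linear maps $D:W\to M$ such that

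$$D\nabla_iE(a)=\sum_jJ_{ij}(a)Da_j\qquad(E\in\mathcal E,\ a\in W^C).\tag{2}$$

**Lemma 2 (Unreachable Directions Create Symmetries).** *Under Axiom 1:*

*(a) For every $Z\in\Omega\cap W^C$, the evaluation $D\mapsto DZ$ is a bijection $\mathcal D\to M^C$.*

*(b) For $D,D'\in\mathcal D$, the operator $D^*D'-D'^*D$ lies in the Lie algebra of $\operatorname{Aut}(W)$.*

The proof is in Appendix A. Part (b) is the mechanism behind the next theorem.

**Theorem 3 (Rigidity).** *Assume Axiom 1 and $C\ge8$. There is an orthogonal decomposition*

$$V=V_0\oplus\bigoplus_{i=1}^r\mathbb F_i^{n_i\times p_i},\qquad \mathbb F_i\in\{\mathbb R,\mathbb C,\mathbb H\},\quad n_i>Cp_i,\quad r\ge0,\tag{3}$$

*with the following properties. Write $x^{(i)}$ for the $i$-th matrix component of $x\in V$. Let $L_i(X)\subseteq\mathbb F_i^{n_i}$ be the column space of the matrix $[x_1^{(i)}\cdots x_C^{(i)}]$.*

*(a) The group $K=\prod_iU(n_i,\mathbb F_i)$, acting trivially on $V_0$, is a normal subgroup of $H$.*

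*(b) For every $X\in\Omega$, we have $\dim_{\mathbb F_i}L_i(X)=Cp_i$ and*

$$W(X)=V^{H_X}=V_0\oplus\bigoplus_iL_i(X)^{p_i}.\tag{4}$$

*(c) The mass term*

$$\mu(x)=\sum_i(n_i-Cp_i)\,\|x^{(i)}\|^2\tag{5}$$

*is $H$-invariant. For $X,X'\in\Omega$, a partial symmetry $W(X)\to W(X')$ extends to an element of $H$ if and only if it preserves $\mu$.*

*Proof sketch.* If $M\ne0$, Lemma 2 produces infinitesimal symmetries of $W$ that fix $C-2\ge6$ generic vectors. Such symmetries occur only in defining representations of classical groups. Their commutant extends from $W$ to $V$, and a flatness argument shows that this extension is locally independent of $X$. This gives the global blocks (3). A state sees only $Cp_i$ of the $n_i$ dimensions of block $i$, and $\mu$ records the number that it cannot see. Appendix B gives the complete proof. □

### 3.3 The Infinite-Depth Closure

Every family splits into *sectors*. By (1), the orthogonal complement of a subspace invariant under all Hessian blocks is also invariant. Let $V^{\mathrm f}$ be the largest invariant subspace on which the blocks do not depend on the state. Decompose its complement orthogonally into minimal invariant subspaces:

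$$V=V^{\mathrm f}\oplus V^1\oplus\cdots\oplus V^s.$$

An orthogonal splitting is invariant exactly when all potentials are additive over it. Therefore terms act sector by sector. They are affine on the free sector $V^{\mathrm f}$, and the restriction of $\mathcal E$ to each $V^\sigma$ satisfies Axioms 2 and 3. Write $\Omega_\sigma$ and $W_\sigma$ for the objects attached to that restriction. An isomorphism between subspaces of different sectors is required to intertwine the gradients of the restricted potentials.

**Theorem 4 (Classification on Regular States).** *Assume Axiom 1 and $C\ge8$, and let $\mathcal O_\sigma\subseteq\Omega_\sigma$ be nonempty open sets. A continuous map is attainable on $(V^{\mathrm f})^C\times\prod_\sigma\mathcal O_\sigma$ if and only if each of its columns has the form*

$$t(X^{\mathrm f})+\sum_\sigma f_\sigma(X^\sigma),$$

*where $t$ is a term of the free sector and:*

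*(a) $f_\sigma(X)\in W_\sigma(X)$ for all $X\in\mathcal O_\sigma$;*

*(b) $f_{\sigma'}(X')=\psi f_\sigma(X)$ whenever $X\in\mathcal O_\sigma$, $X'\in\mathcal O_{\sigma'}$, and $\psi:W_\sigma(X)\to W_{\sigma'}(X')$ is an isomorphism with $\psi X=X'$.*

*Every such $\psi$ is a multiple of an isometry. If $\sigma=\sigma'$, it is a partial symmetry.*

Appendix C gives the proof. Combining the two theorems yields the main result.

**Theorem 5 (Symmetry Determines the Architecture).** *Assume Axiom 1 and $C\ge8$.*

*(a) The following are equivalent:*

1. *Axioms 2 and 3 hold.*
2. *The linear attention map $X\mapsto XX^*X$ is attainable on some nonempty open set.*
3. *Every continuous $O(N)$-equivariant map $V^C\to V^C$ is attainable on $\Omega$.*

*(b) Assume Axioms 2 and 3. A continuous map $f:\Omega\to V^C$ is attainable by the family $\mathcal E\cup\{\mu(x_1)\}$ if and only if it is $H$-equivariant.*

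*(c) In (b), the mass term may be omitted if $\dim H<36$ or if $H$ acts irreducibly on $V$. In particular, it may be omitted if $H$ is finite.*

*Proof.* Under Axioms 2 and 3, there is one sector and $V^{\mathrm f}=0$.

(a) An $O(N)$-equivariant map has columns in the column space of $X$, and it commutes with every isometry between subspaces. Theorem 4 therefore gives 1⇒3, and 3⇒2 is immediate. If Axiom 2 fails, all networks are affine. If Axiom 3 fails, the $V'$-component of a network is independent of $X''$, whereas that of $XX^*X$ is $X'(X'^*X'+X''^*X'')$. In either case statement 2 fails.

(b) The enlarged family still has unbroken group $H$, which gives necessity. The subspace that it generates from any $Z$ lies between $W(Z)$ and

$$V^{K_Z}=V_0\oplus\bigoplus_iL_i(Z)^{p_i}.$$

The latter has dimension at most $w$. So the points of $\Omega$ remain regular and generate the same subspaces.

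If $f$ is $H$-equivariant, the columns of $f(X)$ lie in $V^{H_X}=W(X)$. Every partial symmetry of the enlarged family between these subspaces preserves $\mu$, and hence extends to an element of $H$. Both conditions of Theorem 4 hold.

(c) If $r\ge1$, then $\dim H\ge\dim O(9)=36$. Thus $\dim H<36$ forces $\mu=0$. If $H$ is irreducible, $\mu$ is a multiple of $\|x\|^2$. In both cases every partial symmetry already preserves $\mu$. □

Part (a) covers every untied head $XAX^*XB$ and every Gram interaction of higher order. Part (b) says that two families satisfying the axioms, with the same unbroken group, attain the same maps on their common regular set once their mass terms are included.

Every closed subgroup of $O(N)$ occurs. For $C\ge\max(N,8)$, take all its invariant polynomials that vanish at zero. They separate the orbits of frames, so they determine the subgroup.

### 3.4 Generators of Invariant Rings

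A polynomial algebra on a Euclidean space is *Laplacian* if it contains the constants and the squared norm and is preserved by the Laplacian. For compact $G\subseteq O(V)$, the algebra $A^{(m)}$ of *generalized polarizations* is the smallest Laplacian algebra on $V^m$ containing all $\langle x_i,x_j\rangle$ and all $f(x_1)$ with $f\in\mathbb R[V]^G$ (Mendes & Radeschi, 2020).

**Corollary 6 (Ten Copies Suffice).** *Suppose that no larger subgroup of $O(V)$ has the same orbits on $V$ as the compact group $G$. Then $A^{(m)}=\mathbb R[V^m]^G$ for every $m\ge10$.*

Appendix D gives the proof.

## 4 EXAMPLES AND LIMITS OF THE HYPOTHESES

We keep $C\ge8$ throughout this section.

### 4.1 Architectures covered by the theorem

**Linear attention with arbitrary symmetry breaking.** The potential $\frac14\|x_1\|^4$ generates one tied rank-one head, and it satisfies Axioms 2 and 3 by itself. Theorem 5 therefore applies after any analytic positional potentials are added.

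**Masked softmax energies.** Let $N\ge2$, and let $\alpha$ be a row-stochastic $N\times N$ matrix whose undirected support graph is connected. Suppose that all rows, with at most one exception, have at least two positive entries. Consider the single potential

$$E(X)=\sum_u\log\sum_v\alpha_{uv}\exp(X_{u1}X_{v2}).$$

The block $J_{11}$ is diagonal, and its $u$-th entry is the variance of $x_2$ under the $u$-th softmax row. If $x_2$ has distinct entries, then varying $X_{u1}$ changes this entry alone, for every nonexceptional $u$. So these blocks and the identity span the diagonal matrices.

Since $J_{12}(0)=\alpha$, there is no nontrivial invariant subspace, and the axioms hold. An element of $H$ normalizes the diagonal matrices and commutes with $\alpha$. It follows that

$$H=\{\pm\Pi:\Pi\text{ is a permutation matrix and }\Pi\alpha=\alpha\Pi\}.$$

This energy is therefore universal for $H$ on $\Omega$, without a nonlinear feed-forward branch or a mass term.

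**Exceptional groups.** Let $V$ be a compact simple Lie algebra and $E=\langle[x_1,x_2],x_3\rangle$. The Hessian blocks span $\operatorname{ad}V$, which acts irreducibly, and $H$ is the automorphism group of the Lie algebra. For example, one cubic potential on $\mathbb R^{248\times8}$ attains all continuous $E_8$-equivariant maps on $\Omega$ at width $17$.

### 4.2 Three hypotheses that cannot be removed

Put $q(x)=\sum_ux_u^4$. Its symmetry group consists of the signed permutations and acts irreducibly. The entrywise cube $X^{\odot3}$ is equivariant under this group.

**Potential compatibility.** Replace gradient layers by the untied operation $(x_1,x_2)\mapsto q(x_1)x_2$. It is nonlinear, does not decouple, and has exactly the signed permutations as symmetries. Yet it never leaves the column space of $X$, and neither does feature mixing or an invariant mass term. For $N>C$, the map $X^{\odot3}$ is attainable on no nonempty open set.

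**Regular inputs.** Take $N\ge C$ and $\mathcal E=\{\|x_1\|^4,\ \det(X^*X)\,q(x_1)\}$. The gradient of the second potential vanishes on matrices of rank less than $C$. On those matrices every network stays in the column space of its input, so networks cannot approximate $X^{\odot3}$ everywhere.

**The mass term.** Let $V=\mathbb R^a\oplus\mathbb R^b$ with $C<a<b$, and let $E=\|x_1'\|^2\|x_1''\|^2$. Its Hessians generate the two coordinate projections and all maps between the summands, so the axioms hold. Its zero set shows that $H=O(a)\times O(b)$.

The subspace $\mathbb R^a\oplus\mathbb R^a$ is closed, and every $H$-orbit in $\Omega$ contains a state with columns in it. Exchanging its two summands is a partial symmetry, so it preserves regularity and commutes with every network. It does not commute with the projection onto the first summand. This $H$-equivariant projection is therefore not attainable on $\Omega$ by $E$ alone.

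## 5 RELATED WORKS

The fourth-order classification of Anonymous (2026) is our starting point. For full token-isometry symmetry, Gai et al. (2026) show that untied linear attention generates all Gram-polynomial maps, and they determine the optimal depth. Their result is quantitative and holds on all inputs, but it assumes attention as a primitive.

Cheng et al. (2025) prove universality for permutation subgroups using nonlinear token-wise layers. Marcotte & Bruna (2026) prove universal interpolation for softmax attention. Agrachev & Letrouit (2024) treat compact groups, for generic equivariant fields rather than prescribed ones. For $N=1$, Theorem 5 is an analytic version of the deep narrow universality theorem of Kidger & Lyons (2020).

Other results for general groups use generators of invariants (Yarotsky, 2022), start from a universal model for a larger group (Goel et al., 2026), or hold relative to a separation constraint (Pacini et al., 2025). The Galois theorem of Blum-Smith et al. (2024) obtains generic separation from invariants that define a subgroup of finite index. Theorem 5 also needs only potentials that define the group. It has no index restriction and uses no nonlinearity besides their gradients.

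The closest result to Theorem 3 is the homogeneity theorem of Mendes & Radeschi (2020, Theorem 29), which assumes that gradients of invariants at the given vectors span the whole space. Their work was inspired by Schrijver (2008), who allows tensors of unbounded order. We determine what happens when the generated subspace is proper.

Several ideas in the proofs are borrowed. Lemma 1 uses the register technique of Ben-Or & Cleve (1992). Lemma 7 uses the index method of Andreev et al. (1967) and belongs to the classical theory of principal isotropy groups (Hsiang & Hsiang, 1970). Deducing homogeneity from a connection follows the spirit of Olmos (1993). Appendix C adapts the Stone–Weierstrass method for operator fields (Fell, 1961), and its conclusion parallels quasi-primality in universal algebra (Pixley, 1971).

## 6 CONCLUSION AND PERSPECTIVES

For analytic, interacting, connected potentials with at least eight features, the unbroken group determines the attainable maps on generic inputs, up to one mass term. Interaction order and parameter tying impose no further restriction at unbounded depth, and linear attention always emerges. Potential compatibility restricts a single layer, but it is also the hypothesis that makes this classification possible.

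We prove no bound on depth and make no claim about training. We do not claim that eight features are necessary, and the question of Mendes and Radeschi is not settled here for $2\le m\le9$.

## AI USE STATEMENT

This manuscript was produced by an AI system. Its proofs have not been independently refereed or machine-checked.

## A EXPANDED PROOFS

**Proof of Lemma 1.** The first assertion follows by induction over the layers.

For the converse, let $\mathcal N$ be the closure of the compositions of layers under locally uniform convergence on $V^{2C+1}$. It is closed under composition. Every positive definite matrix is a power of one close to the identity. Every real matrix of positive determinant is a product of positive definite matrices (Ballantine, 1968). Hence $\mathcal N$ contains $Z\mapsto ZR$ whenever $\det R\ge0$.

Let $P\in\mathbb R^{(2C+1)\times C}$ and $QP=I_C$. Append to $P$ a basis of $\ker Q$ to obtain a matrix $R$ of positive determinant. The first $C$ rows of $R^{-1}$ form $Q$. Conjugating a potential layer by $R$ shows that $\mathcal N$ contains

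$$Z\mapsto Z-\eta\nabla E(ZP)Q.$$

Write $Z=(X,r_0,\dots,r_C)$, and choose $P$ with $ZP=\varepsilon(r_1,\dots,r_C)$. Let $e$ be the unit row vector indexing $r_0$, so that $eP=0$. Let $e_i\in\mathbb R^C$ be the $i$-th unit column, and let $P^+$ be the pseudoinverse. Take $Q=P^+-\eta^{-1}\lambda e_ie$ and let $\eta\to0$. This shows that $\mathcal N$ contains the update

$$r_0\leftarrow r_0+\lambda\nabla_iE(\varepsilon r_1,\dots,\varepsilon r_C),\qquad\lambda\in\mathbb R,\tag{6}$$

with all other columns unchanged. The same holds with the registers permuted.

We claim that $r_j\leftarrow r_j+\lambda t(X)$ lies in $\mathcal N$ for every term $t$ and all $j,\lambda$. This holds for the columns of $X$ and is preserved by linear combinations. Suppose that it holds for $t_1,\dots,t_C$. Add $t_j(X)/\varepsilon$ to $r_j$ for $j\ge1$, apply (6), and undo the additions. The result is

$$r_0\leftarrow r_0+\lambda\nabla_iE\big(t_1(X)+\varepsilon r_1,\dots,t_C(X)+\varepsilon r_C\big).$$

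Letting $\varepsilon\to0$ proves the claim. Finally, write the desired terms into $r_1,\dots,r_C$ and apply the singular linear map $Z\mapsto(r_1,\dots,r_C,0,\dots,0)$. □

**Proof of Lemma 2.** (a) For $a\in W^C$, induction over terms shows that $dt_a$ maps $W^C$ into $W$ and $M^C$ into $M$. It also shows that

$$D\,t(a)=dt_a(Da)\qquad(D\in\mathcal D).\tag{7}$$

Since $Z$ generates $W$, evaluation is injective.

Given $u\in M^C$, define $D(t(Z))=dt_Z(u)$. To see that this is well defined, suppose $t(Z)=0$. Choose terms $t_1,\dots,t_w$ that form a basis of $W$ at $Z$. By maximality of $w$, we have $t=\sum_lc_lt_l$ near $Z$ in $V^C$, with smooth coefficients vanishing at $Z$. Hence $dt_Z(u)\in W$. It also lies in $M$, so it is zero. The chain rule gives (2), and $DZ=u$.

(b) For $a\in W^C$, equation (2) gives

$$\sum_i\langle\nabla_iE(a),D^*D'a_i\rangle=\sum_{i,j}\langle J_{ij}(a)Da_j,D'a_i\rangle.$$

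By (1), the right side is symmetric in $D$ and $D'$. The flow of the skew operator $D^*D'-D'^*D$ therefore preserves every potential on $W^C$. □

## B COMPLETE PROOF OF THE RIGIDITY THEOREM

### B.1 Groups that fix six generic vectors

We use two published facts.

*Principal orbits* (Bredon, 1972, Chapter IV). An orthogonal representation of a compact connected group has an open dense set of principal points. Their stabilizers are conjugate and act trivially on the normal spaces to the orbits.

*Small indices* (Andreev et al., 1967). The index of a representation of a simple Lie algebra is the ratio of its trace form to the Killing form. A nontrivial complex irreducible representation of index at most $1/6$ is, up to an automorphism, the defining representation of $\mathfrak{sl}_m$, of $\mathfrak{so}_m$ with $m\ge8$, or of $\mathfrak{sp}_{2m}$. These have indices $1/(2m)$, $1/(m-2)$, and $1/(2m+2)$.

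**Lemma 7 (Classical Blocks).** *Let $\mathfrak a$ be the Lie algebra of a compact connected subgroup of $O(W)$, and let $c\ge6$. Let $\mathfrak g$ be the ideal spanned by the stabilizers $\mathfrak a_Y$ of principal points $Y\in W^c$. There is an orthogonal decomposition $W=W_0\oplus\bigoplus_iW_i$, with $W_i=\mathbb F_i^{m_i\times p_i}$ and $m_i\ge5$, such that*

$$\bigoplus_i\mathfrak{su}(m_i,\mathbb F_i)\subseteq\mathfrak g\subseteq\bigoplus_i\mathfrak u(m_i,\mathbb F_i).$$

*Proof.* Call a simple ideal $\mathfrak s\subseteq\mathfrak a$ *small* if its index on $W$ is at most $1/6$, and *large* otherwise. By the list above, a small ideal is $\mathfrak{su}(m,\mathbb F)$ acting on its support $\mathfrak sW\cong\mathbb F^{m\times p}$. For $\mathfrak{so}_8$, the index bound allows only one nontrivial summand, so its three eight-dimensional representations cannot mix. The index is $p/(m-2)$, $p/m$, or $p/(m+1)$ for $\mathbb F=\mathbb R,\mathbb C,\mathbb H$. Thus $m\ge5$ and $p<m$.

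The other ideals act on this support by right multiplication. If two small ideals had overlapping supports, each would act nontrivially on the multiplicity space of the other. With $d=\dim_{\mathbb R}\mathbb F$, this would give $dp\ge d'm'$ and $d'p'\ge dm$, contradicting $p<m$ and $p'<m'$. So the supports $W_i$ of the small ideals $\mathfrak s_i$ are orthogonal. Let $W'$ be the orthogonal complement of their sum.

Take a generic principal $Y$ and $\xi\in\mathfrak a_Y$. Write $\xi=\sum_i\xi_i+\zeta$, where $\xi_i\in\mathfrak s_i$ and $\zeta$ lies in the sum of the center and the large ideals. On $W_i$, the element $\zeta$ is right multiplication by a skew-Hermitian matrix $\zeta_i$. The components $y_l$ of $Y$ in $W_i$ satisfy $\xi_iy_l+y_l\zeta_i=0$. Computing $y_l^*\xi_iy_{l'}$ in two ways gives

$$\zeta_i\,y_l^*y_{l'}=y_l^*y_{l'}\,\zeta_i.$$

For generic $Y$, the matrices $y_l^*y_{l'}$ generate $\mathbb F_i^{p_i\times p_i}$ as a real algebra, because $y_1^*y_2,\dots,y_1^*y_c$ can be prescribed freely. So $\zeta_i$ is central: it vanishes unless $\mathbb F_i=\mathbb C$, and then it is an imaginary scalar. Consequently $\xi$ acts on $W_i$ as an element of $\mathfrak u(m_i,\mathbb F_i)$. Moreover, $\zeta$ has no component in a large ideal that acts nontrivially on some $W_i$.

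Let $\mathfrak r\subseteq\mathfrak{so}(W')$ be the image of the center and of the large ideals supported on $W'$. It is the Lie algebra of a compact group, and it contains $\zeta'=\xi|_{W'}$. The component $Y'$ of $Y$ in $W'^c$ is generic, so it is principal for this group. Therefore $\zeta'$ acts trivially on the normal space at $Y'$, and acts on the tangent space as it does on $\mathfrak r/\mathfrak r_{Y'}$. Taking traces of squares gives

$$c\,\|\zeta'\|_{\mathrm F}^2\le\|\operatorname{ad}_{\mathfrak r}\zeta'\|_{\mathrm F}^2.$$

Both sides are additive over the center and the simple ideals of $\mathfrak r$. The right side vanishes on the center, and every simple ideal has index greater than $1/6$. Hence $\zeta'=0$.

Thus $\mathfrak a_Y\subseteq\bigoplus_i\mathfrak u(m_i,\mathbb F_i)$. The group normalizes this sum, so the sum contains $\mathfrak g$. If $\mathfrak a_Y$ acts trivially on $W_i$, so does $\mathfrak g$. We put all such blocks, together with $W'$, into $W_0$. On any other block, some element of $\mathfrak a_Y$ is nonzero and kills a nonzero vector, so it is not scalar. Then $[\mathfrak s_i,\mathfrak g]\ne0$, and the ideal $\mathfrak g$ contains $\mathfrak s_i$. □

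We also use an elementary observation.

(★) *If $n>Cp$, then $SU(n,\mathbb F)$ and $U(n,\mathbb F)$ have the same orbits on $(\mathbb F^{n\times p})^C$.*

Indeed, the columns of a tuple span a proper subspace, and the determinant can be corrected on its orthogonal complement.

### B.2 Structure at one regular state

Fix $X\in\Omega$, $W=W(X)$, and $M=W^\perp$. Apply Lemma 7 to the Lie algebra $\mathfrak a$ of $\operatorname{Aut}(W)$, with $c=C-2$. Let $\mathcal B$ be the algebra of operators on $W$ that commute with $\mathfrak g$ and vanish on $W_0$. Since $m_i\ge5$, it is the direct sum of the algebras of right multiplications on the blocks $W_i$. This construction uses only the potentials restricted to $W^C$, so every partial symmetry preserves it.

**Lemma 8 (Extension of the Commutant).** *There is a unique unital $*$-representation $\rho$ of $\mathcal B$ on $M$ such that*

$$Db=\rho(b)D\qquad(D\in\mathcal D,\ b\in\mathcal B).\tag{8}$$

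*Under the operators $\hat b=b\oplus\rho(b)$, write $V=W_0\oplus\bigoplus_iV_i$, where $V_i=\mathbb F_i^{n_i\times p_i}\supseteq W_i$. If $n_i>m_i$, then $m_i=Cp_i$ and $\mathfrak u(m_i,\mathbb F_i)\subseteq\mathfrak a$.*

*Proof.* Call $Z\in\Omega\cap W^C$ *good* if all its subtuples of length $C-2$ are principal. Good tuples are open and dense in $W^C$. For good $Z$, Lemma 2(a) gives $\mathcal D=\bigoplus_l\mathcal D_l$. Here $\mathcal D_l$ kills every column except $z_l$, and its value on $z_l$ is arbitrary.

*Step 1: a vanishing statement.* Let $l\ne l'$, and obtain $Y$ from $Z$ by deleting $z_l$ and $z_{l'}$. We claim that

$$D\in\mathcal D_l,\quad \mathfrak a_Yv=0\quad\Longrightarrow\quad Dv=0.\tag{9}$$

Choose $D'\in\mathcal D_{l'}$ with $D'z_{l'}=Dv$. By Lemma 2(b), $\xi=D^*D'-D'^*D$ lies in $\mathfrak a_Y$. Hence $0=\langle\xi v,z_{l'}\rangle=-\|Dv\|^2$.

*Step 2: construction of $\rho$.* Since $\mathfrak a_Y\subseteq\mathfrak g$, statement (9) shows that every derivation kills $W_0$. Choosing $l'\notin\{j,l\}$, it also shows that $D(bz_j)=0$ for $D\in\mathcal D_l$, $j\ne l$, and $b\in\mathcal B$. So for every column $y$ of a good tuple there is a unique $\rho_y(b)\in\operatorname{End}(M)$ with

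$$D(by)=\rho_y(b)Dy\qquad\text{for all }D\in\mathcal D.$$

Such columns form an open dense subset of $W$. Choose a good $Z$ for which $z_1+z_2$ belongs to this subset. These conditions persist when $z_2$ is replaced by a nearby $y$. The pair $(Dz_1,Dy)$ ranges over $M^2$, and

$$\rho_{z_1+y}(b)(Dz_1+Dy)=\rho_{z_1}(b)Dz_1+\rho_y(b)Dy.$$

Therefore $\rho_y=\rho_{z_1}$. With $\rho=\rho_{z_1}$, equation (8) holds on an open subset of $W$, and hence everywhere.

The images of derivations span $M$, so $\rho$ is unique and is an algebra homomorphism. It is unital because the unit of $\mathcal B$ is the projection onto $W\ominus W_0$.

*Step 3: adjoints.* Take $D\in\mathcal D_1$ and $D'\in\mathcal D_2$, with $Dz_1=u$ and $D'z_2=u'$. The operator $\xi=D^*D'-D'^*D$ lies in $\mathfrak g$, so it commutes with $b$. Thus

$$\langle\rho(b)u',u\rangle=\langle\xi bz_2,z_1\rangle=\langle\xi z_2,b^*z_1\rangle=\langle u',\rho(b^*)u\rangle.$$

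Hence $\rho$ is a $*$-representation, and the stated decomposition of $V$ is its isotypic decomposition under the operators $\hat b$.

*Step 4: dimensions.* If $m_i>Cp_i$, then (★) gives $U(m_i,\mathbb F_i)\subseteq\operatorname{Aut}(W)$. A nonidentity element of this group fixes $X$, which is impossible because $X$ generates $W$. Hence $m_i\le Cp_i$.

By (8), $\mathcal D$ embeds in $\operatorname{Hom}_{\mathcal B}(W\ominus W_0,M)$. With $d_i=\dim_{\mathbb R}\mathbb F_i$, we obtain

$$C\dim M=\dim\mathcal D\le\sum_id_im_i(n_i-m_i)\le\sum_id_iCp_i(n_i-m_i)=C\dim M.$$

Both inequalities are equalities. So $m_i=Cp_i$ whenever $n_i>m_i$, and every module map is a derivation.

For such $i$, let $e$ be a unit vector in $\mathbb F_i^{n_i-m_i}$ and let $u,v\in\mathbb F_i^{m_i}$. Left multiplications by $eu^*$ and $ev^*$ are derivations. Lemma 2(b) gives $uv^*-vu^*\in\mathfrak a$, and these matrices span $\mathfrak u(m_i,\mathbb F_i)$. □

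### B.3 Independence of the state

**Lemma 9 (Flatness).** *The algebra $\hat{\mathcal B}=\{\hat b:b\in\mathcal B\}\subseteq\operatorname{End}(V)$ and the numbers $m_i$ are locally constant on $\Omega$.*

*Proof.* Work on a product of balls $\mathcal U\subseteq\Omega$. Let $P(X)$ be the orthogonal projection onto $W(X)$. It is smooth, and $v\mapsto P\,dv$ is a metric connection on the bundle with fibers $W(X)$.

Along a curve $X(s)$, parallel transport satisfies $\dot\tau_s=D_s\tau_s$. Here $D_s$ is the restriction of $\dot P$ to $W(X(s))$, and it takes values in $W(X(s))^\perp$. The gradient $\nabla E(\tau_sa)$ has columns in $W(X(s))$, so $E(\tau_sa)$ is constant. Thus $\tau_s$ is a partial symmetry. Differentiating $\tau_s\nabla_iE(a)=\nabla_iE(\tau_sa)$ shows that $D_s$ is a derivation.

It follows that the algebras $\mathcal B$ form a smooth parallel subbundle of $\operatorname{End}(W(X))$, with constant $m_i$. The curvature in two directions is

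$$P[\partial P,\partial'P]P=D^*D'-D'^*D,$$

where $D,D'$ are the corresponding derivations. By (8) and its adjoint, this operator commutes with $\mathcal B$. The subbundle is therefore flat, and each of its elements extends to a parallel section $b(X)$ on $\mathcal U$.

Apply this section to the section $x_j$ of $W(X)$. Since $(dP)x_j=(1-P)\,dx_j$, equation (8) gives

$$d\big(b(X)x_j\big)=bP\,dx_j+(dP)\,bx_j=bP\,dx_j+\rho(b)(1-P)\,dx_j=\hat b(X)\,dx_j.$$

So $b(X)x_j$ depends only on $x_j$, and hence so does its Jacobian $\hat b(X)$. This holds for both $j=1$ and $j=2$, so $\hat b(X)$ is constant. □

### B.4 Proof of Theorem 3

Keep the base state $X$, the subspace $W$, and a neighborhood $\mathcal U$ as above. Let $V_0$ be the sum of $W_0$ and the blocks with $n_i=m_i$. The remaining blocks have $n_i>m_i=Cp_i$, which gives (3).

*The inclusion $K\subseteq H$.* Let $\xi\in\mathfrak u(n_i,\mathbb F_i)$ for a remaining block, and let $Z\in\mathcal U$. Both $\xi$ and $P=P(Z)$ commute with $\hat{\mathcal B}$. Therefore $P\xi P$ belongs to the algebra $\mathfrak u(m_i,\mathbb F_i)$ of $W(Z)$, which preserves the potentials there by Lemma 8. Hence

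$$dE_Z(\xi Z)=\sum_j\langle\nabla_jE(Z),P\xi Pz_j\rangle=0.$$

By analyticity, $dE_Z(\xi Z)=0$ for all $Z\in V^C$. So the identity component of $K$ lies in $H$, and (★) gives $K\subseteq H$.

*Part (b).* For every $Z$, equivariance of terms gives

$$W(Z)\subseteq V^{H_Z}\subseteq V^{K_Z}=V_0\oplus\bigoplus_iL_i(Z)^{p_i}.$$

Since $\dim L_i(Z)\le Cp_i=m_i$, the last space has dimension at most $\dim W=w$. For regular $Z$, all these inclusions and inequalities are equalities. This proves (b). It also shows:

(†) *The group $K$ acts transitively on $\{W(Z):Z\in\Omega\}$, and every $K$-orbit in $V^C$ meets $W^C$.*

*Normality of $K$ and invariance of $\mu$.* Let $h\in H$. By (†), after multiplying by an element of $K$ we may assume $hW=W$. Conjugation by $h$ then preserves $\mathcal B$ and $\mathcal D$. By uniqueness in (8), it preserves $\hat{\mathcal B}$. So $h$ permutes the blocks and preserves their parameters $(\mathbb F_i,m_i,n_i,p_i)$. In particular, it preserves $V_0$ and $\mu$.

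The group $K$ consists of the orthogonal maps that commute with $\hat{\mathcal B}$ and fix $V_0$ pointwise. Hence $h$ normalizes $K$, which completes (a).

*The extension criterion.* Necessity follows from the invariance of $\mu$. For sufficiency, (†) reduces the claim to an element $\phi\in\operatorname{Aut}(W)$ that preserves $\mu$.

The map $\phi$ normalizes $\mathcal B$ and permutes the blocks $W_i$. On every block, including those placed in $V_0$, the form $\mu$ equals $(n_i-m_i)\|x\|^2$. So $\phi$ preserves the numbers $n_i-m_i$, which are the multiplicities of $\rho$. The $*$-representations $b\mapsto\rho(b)$ and $b\mapsto\rho(\phi b\phi^{-1})$ are therefore orthogonally equivalent. Choose $\chi\in O(M)$ with

$$\chi\rho(b)\chi^{-1}=\rho(\phi b\phi^{-1}).$$

Then $h=\phi\oplus\chi$ normalizes $\hat{\mathcal B}$ and preserves $V_0$, so it normalizes $K$. By (†), any state can be written as $Z=\kappa a$ with $\kappa\in K$ and $a\in W^C$. Thus

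$$E(hZ)=E\big((h\kappa h^{-1})\phi a\big)=E(\phi a)=E(a)=E(Z),$$

and $h\in H$. □

## C COMPLETE PROOF OF THE CLASSIFICATION THEOREM

**Lemma 10 (Hessians Generate All Operators).** *Assume Axioms 1–3 and $C\ge8$. For $X\in\Omega$ and $W=W(X)$, the unital algebra $\mathcal J$ generated by the operators $J_{ij}(a)|_W$, with $a\in W^C$, equals $\operatorname{End}(W)$. Moreover, some $J_{ij}(a)|_W$ depends on $a$.*

*Proof.* If all potentials had degree at most two on $W^C$, then by (†) they would have degree at most two on every line through the origin. This contradicts Axioms 1 and 2, and proves the last assertion.

Let $K_W=\prod_iSU(L_i(X))\subseteq\operatorname{Aut}(W)$. We first show that a subspace of $W$ invariant under both $\mathcal J$ and $K_W$ is $0$ or $W$.

Its orthogonal projection $\Pi$ commutes with $K_W$. Since $\dim L_i(X)\ge8$, the map $\Pi$ preserves $V_0$ and acts by right multiplication on each $L_i(X)^{p_i}$. The same formulas extend it to an orthogonal projection of $V$ that commutes with $K$. Invariance under $\mathcal J$ makes the mixed second derivatives vanish, so

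$$E(a)=E(\Pi a)+E((1-\Pi)a)\qquad(a\in W^C).$$

By (†), this holds on all of $V^C$. Axiom 3 gives $\Pi=0$ or $\Pi=1$.

Let $W^{\mathrm f}$ be the largest $\mathcal J$-invariant subspace on which the blocks are independent of $a$. It is proper and invariant under $\operatorname{Aut}(W)$, so it is zero.

Let $T$ be a skew operator commuting with $\mathcal J$. Let $\theta$ be a third derivative of a potential at a point of $W^C$, taken in any three columns and viewed as a trilinear form on $W$. Moving $T$ between two arguments of $\theta$ changes the sign. Hence

$$\theta(Tu,v,z)=-\theta(u,Tv,z)=\theta(u,v,Tz)=-\theta(Tu,v,z).$$

So $TW\subseteq W^{\mathrm f}=0$.

The commutant of $\mathcal J$ is thus a $*$-algebra of symmetric operators. It is commutative and is spanned by its finitely many projections. The connected group $K_W$ permutes these projections, so it fixes each of them. Each is therefore $0$ or $1$, and the commutant is $\mathbb R$. The double commutant theorem gives $\mathcal J=\operatorname{End}(W)$. □

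**Lemma 11 (Two-State Dichotomy).** *Let $X\in\Omega_\sigma$ and $X'\in\Omega_{\sigma'}$ generate $W$ and $W'$. Evaluate terms in the respective sectors. The space $\mathcal R=\{(t(X),t(X'))\}$ is either $W\oplus W'$ or the graph of an isomorphism $\psi$ with $\psi X=X'$. Every isomorphism $W\to W'$ is a multiple of an isometry, and it is an isometry if $\sigma=\sigma'$.*

*Proof.* The space $\mathcal R$ projects onto both summands and is closed under the componentwise gradient operations. Differentiating these operations shows that $\mathcal R\cap(W\oplus0)$ is invariant under $\mathcal J$. By Lemma 10, it is zero or all of $W$, and the latter forces $\mathcal R=W\oplus W'$. The same holds for the other summand. If both intersections vanish, $\mathcal R$ is the graph of an isomorphism.

An isomorphism satisfies $\psi J_{ij}(a)=J_{ij}(\psi a)\psi$. By (1), $\psi^*\psi$ commutes with $\mathcal J$. Hence $\psi=\lambda O$, with $\lambda>0$ and $O$ an isometry.

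If $\sigma=\sigma'$, use (†) to assume $W'=W$. Suppose $\lambda\ne1$. After inverting $\psi$ if necessary, $\lambda<1$. The identity $J_{ij}(\psi^na)=O^nJ_{ij}(a)O^{-n}$ on $W$ gives

$$\|J_{ij}(a)-J_{ij}(0)\|=\|J_{ij}(\psi^na)-J_{ij}(0)\|\longrightarrow0.$$

This contradicts the last assertion of Lemma 10. □

**Proof of Theorem 4.** Terms satisfy the stated conditions. The conditions pass to limits, since the terms of the free sector form a finite-dimensional space. This proves necessity. The last two assertions are part of Lemma 11.

For sufficiency, by Lemma 1 it is enough to approximate each column by terms. Fix compact sets $\mathcal K_\sigma\subseteq\mathcal O_\sigma$, and let $\mathcal K$ be their disjoint union. The spaces $W_\sigma(X)$ form a vector bundle over $\mathcal K$, and the $f_\sigma$ form a continuous section $f$.

Let $\overline{\mathcal T}$ be the uniform closure of the sections given by terms. Let $\mathcal A$ be the closed unital algebra of bundle endomorphisms generated by

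$$X\mapsto J_{ij}\big(t_1(X),\dots,t_C(X)\big).$$

It is a $*$-algebra by (1). A generator applied to a term is a uniform limit of difference quotients of terms, so $\mathcal A\,\overline{\mathcal T}\subseteq\overline{\mathcal T}$.

*Step 1: normalized traces lie in $\mathcal A$.* By Lemma 10 and compactness, there are finitely many polynomials $g_l$ in the generators whose values span the full endomorphism algebra of every fiber. Put

$$\Lambda a=\sum_l[g_l^*,[g_l,a]].$$

On each fiber, $\Lambda$ is self-adjoint and $\langle\Lambda a,a\rangle=\sum_l\|[g_l,a]\|_{\mathrm F}^2$. Its kernel consists of the scalars. By compactness, its other eigenvalues are bounded away from zero. For $a\in\mathcal A$, the elements $e^{-s\Lambda}a\in\mathcal A$ therefore converge uniformly, as $s\to\infty$, to the normalized trace of $a$.

*Step 2: scalar multipliers.* Let $\mathcal S\subseteq C(\mathcal K)$ be the closed unital algebra of scalar elements of $\mathcal A$. Write $X\sim X'$ if an isomorphism takes $X$ to $X'$.

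Suppose $X\not\sim X'$. By Lemmas 10 and 11, there are a Hessian block and a tuple of terms $t$ such that $t(X')=0$ and $J_{ij}(t(X))\ne J_{ij}(0)$ on the fiber at $X$. Put $a=J_{ij}(t(\cdot))-J_{ij}(0)$. The normalized trace of $a^*a$ is positive at $X$ and zero at $X'$. By the Stone–Weierstrass theorem, $\mathcal S$ contains every continuous function that is constant on the classes of $\sim$.

*Step 3: reconstruction of $f$.* Choose finitely many terms $t_l$ that span every fiber. Their Gram matrix $\Gamma$ has locally constant rank, so its pseudoinverse is continuous. Condition (a) gives

$$f=\sum_l\gamma_lt_l,\qquad\gamma_l=\sum_m(\Gamma^+)_{lm}\langle t_m,f\rangle.$$

By condition (b) and Lemma 11, an isomorphism multiplies $\Gamma$ and all $\langle t_m,f\rangle$ by the same positive number. Hence $\gamma_l\in\mathcal S$, and $f\in\overline{\mathcal T}$.

*Step 4: the free sector.* Adjoin to $\mathcal K$ a compact set $\mathcal K_{\mathrm f}\subseteq(V^{\mathrm f})^C$, with fiber $V^{\mathrm f}$. The generators of $\mathcal A$ still preserve the closure of the terms over this union.

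Choose finitely many elements $a_\nu$ of the form $J_{ij}(t(\cdot))-J_{ij}(0)$ with no common zero on $\mathcal K$. The element

$$e=\sum_{\nu,l}(a_\nu g_l)^*(a_\nu g_l)$$

is positive definite over $\mathcal K$ and zero over $\mathcal K_{\mathrm f}$. So $1-\exp(-se)$ converges uniformly to the indicator of $\mathcal K$. The closure of the terms over the union is therefore the direct sum of their closures over the two parts. This completes the proof. □

## D GENERALIZED POLARIZATIONS

We use the following case of Theorem 16 of Mendes & Radeschi (2020). Let $A$ be a Laplacian subalgebra of the invariants of a compact orthogonal group. If $A$ separates the orbits within some nonempty open set that is a union of common level sets of $A$, then $A$ is the full invariant algebra.

**Proof of Corollary 6.** Put $A=A^{(m)}$. Take $C=8$, and let $\mathcal E$ consist of the $f(x_1)$, with $f\in\mathbb R[V]^G$ homogeneous of positive degree. Invariants separate orbits, so $H$ has the same orbits on $V$ as $G$. Maximality gives $H=G$. The mass term is therefore zero or belongs to $\mathcal E$.

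*Step 1: $A$ contains the inner products of terms.* The product rule for the Laplacian shows that $A$ is closed under $(F,F')\mapsto\langle\nabla F,\nabla F'\rangle$. Taking $F=\langle x_i,x_j\rangle$ and then commutators shows that every operator $x_i\cdot\partial_{x_j}$ preserves $A$. Consequently $A$ is multigraded and is closed under linear substitutions of the vector variables.

Write $Y=(x_1,\dots,x_8)$, $z=x_9$, and $y=x_{10}$. Suppose that $\langle t(Y),y\rangle\in A$, and let $F\in A$ be homogeneous of degree $d$ in $z$. The part of $\langle\nabla\langle t(Y),z\rangle,\nabla F\rangle$ of degree $d-1$ in $z$ is $t(Y)\cdot\partial_zF$. Iterating $d$ times shows that $F|_{z=t(Y)}\in A$.

Taking $F=\langle\nabla f(z),y\rangle$ proves inductively that $\langle t(Y),y\rangle\in A$ for every term $t$. Taking $F=\langle t'(Y),z\rangle$ then gives $\langle t(Y),t'(Y)\rangle\in A$.

*Step 2: separation.* By Step 1, the open set $\{X\in V^m:Y\in\Omega\}$ is a union of level sets of $A$. Suppose that $X,X'$ lie in it and give the same value to every element of $A$. Then $t(Y)\mapsto t(Y')$ is a partial symmetry. It preserves $\mu$, so it extends to an element of $G$ by Theorem 3. We may therefore assume $Y=Y'$.

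Put $W=W(Y)$ and $M=W^\perp$. The invariants $\langle t(Y),x_j\rangle$ show that $x_j$ and $x_j'$ have the same component in $W$. Let $u_j$ and $u_j'$ be their components in $M$.

Use Appendix B with base state $Y$. For $b\in\mathcal B$, choose a term with $t(Y)=bx_1$. Lemma 2(a), together with (7) and (8), gives

$$dt_Y(u,0,\dots,0)=\rho(b)u\qquad(u\in M).$$

The polynomial $\langle dt_Y(x_i,0,\dots,0),x_j\rangle$ is obtained from $\langle t(Y),y\rangle$ by polarization and substitution, so it lies in $A$. Since $dt_Y$ respects the splitting $W\oplus M$, we obtain

$$\langle\rho(b)u_i,u_j\rangle=\langle\rho(b)u_i',u_j'\rangle\qquad\text{for all }b,i,j.$$

Hence $\sum_j\rho(b_j)u_j\mapsto\sum_j\rho(b_j)u_j'$ is a well-defined isometry between submodules of $M$. By complete reducibility, it extends to an orthogonal module automorphism of $M$. Together with the identity on $W$, this gives an element of $K\subseteq G$ that takes $X$ to $X'$. The cited theorem now gives $A=\mathbb R[V^m]^G$. □
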